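# One Step at a Time: A Short Proof of the Total Correlation Guarantees for Communication Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of agents that follows a joint policy needs a fallback for the moments when its members cannot talk to each other. Karabag, Neary, and Topcu (AAMAS 2022) proposed imaginary play, in which every agent simulates its teammates, and bounded the resulting loss of performance by the total correlation of the policy. They treat three failure models, each with its own divergence lemma. In this work, we obtain all three guarantees, with the same constants, from one short induction. The induction compares the actual execution with the execution in which the agents never communicate again. It needs no stopping times, no decomposition into outages, and no entropy expansions. It also proves more: communication may fail and recover repeatedly in response to the team's history.

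## 1 Introduction

Cooperating agents usually exchange their states and agree on a joint action at every time step. When the exchange fails, each agent has to act alone, and the team may miss an objective that it would otherwise have met.

Karabag, Neary, and Topcu [4] quantified this risk for Markov games with reach-avoid objectives. Their main result, Theorems 7.4–7.6 of [4], concerns a policy with total correlation $C$ that is executed by imaginary play. If communication is lost for good, possibly at a history-dependent time, the success probability drops by at most $\sqrt{1-e^{-C}}$. If the steps fail independently with probability $q$, it drops by at most $\sqrt{1-e^{-qC}}$. For random failures, they also give a bound in terms of the expected path length.

We give a simpler proof of these theorems. There are two contributions.

*(1) One Induction for All Failure Models.* At any moment, consider the law of the future path if the agents never communicate again. This law is a product over the agents. A failed step conditions it on the observed outcome. A successful step replaces it with the product law closest to the intended behavior, which can only help. These observations reduce the analysis to a single time step.

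*(2) Guarantees Under Adaptive Intermittent Communication.* The induction only uses that each step fails with conditional probability at most $q$. It therefore covers a jammer that watches the team and repeatedly cuts and restores the link. In [4], history-dependent failures are permanent, and intermittent failures are independent of the history.

*Outline.* §2 reviews earlier work, and §3 fixes notation. §4 describes imaginary play, and §5 defines total correlation. §6 states the results. Their complete proofs follow the references.

## 2 Related Work

The model, imaginary play, and the form of the bounds are due to [4], which contains the only earlier proof that we know. That proof bounds the divergence between path distributions three times. Lemma 7.1 splits the path at a fixed failure time. Lemma 7.2 splits it into maximal outages and then averages over schedules. Lemma 7.3 splits it at the hitting time of a prefix-free set of histories. In each case, the pieces are expanded into conditional entropies and compared with an expansion of $C$. Our induction replaces all three arguments.

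We keep the other ingredients of [4]: the independence of the agents during an outage, the use of the Bretagnolle–Huber inequality [1], and the Jensen argument for the path-length bound. We prove each of them here. For the Bretagnolle–Huber inequality we take the standard route through the Hellinger affinity; see [6, §2.4].

Later papers give bounds of a similar shape for other execution schemes. Chen et al. [2] study privatized messages, and Soudijani and Dimitrova [5] limit the number of agents that may talk at once. Our theorem does not address those schemes.

Total correlation also measures the error of parallel sampling in masked diffusion models; see [8, Proposition 5] and the references there. The closest argument in that literature is by Zhao and Cai [9], who use induction on the number of rounds to bound an expected divergence by a multiple of the total correlation. Their sampler starts each round from freshly conditioned marginals. By contrast, agents in the middle of an outage follow an outdated product law, and our induction hypothesis carries this law along.

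## 3 Preliminaries

We use the setting of [4]. Agent $i\in\{1,\dots,N\}$ has a finite state set, a finite action set, an initial state $s_I^i$, and a transition function $\mathcal T^i$. Joint states and actions are tuples, and $\mathcal T(s,a,s')=\prod_i\mathcal T^i(s^i,a^i,s'^i)$. A stationary joint policy $\pi$ selects the joint action $a$ in the joint state $s$ with probability $\pi(s,a)$.

We call a joint state-action pair $x=(s,a)$ a *letter*, and write $x^i=(s^i,a^i)$. Under full communication, the path $x_0x_1\ldots$ is a Markov chain. Starting it from a dummy symbol $x_{-1}=*$, its kernel is
$$
K\big(*,(s,a)\big)=\mathbb 1_{\{s=s_I\}}\,\pi(s,a),\qquad
K\big((s,a),(s',a')\big)=\mathcal T(s,a,s')\,\pi(s',a').
$$

A path *succeeds* if it reaches the target set $\mathcal S_{\mathcal T}$ without an earlier visit to the avoid set $\mathcal S_{\mathcal A}$. Let $\mathcal S_{\mathcal D}$ consist of the states from which $\pi$ reaches $\mathcal S_{\mathcal T}$ with probability zero, and put $len=\min\{t+1: s_t\in\mathcal S_{\mathcal T}\cup\mathcal S_{\mathcal D}\}$. Under full communication, $v^{full}$ denotes the success probability and $l^{full}$ the expectation of $len$.

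Let $P$ and $Q$ be laws on words of the same finite length, and let $KL(P\|Q)=\sum_w P(w)\log\frac{P(w)}{Q(w)}\in[0,\infty]$, with natural logarithms. We write $P^\circ$ for the law of the first letter, and $P(\cdot\mid x)$ for the law of the rest given that the first letter is $x$. We write $P^i$ for the law of Agent $i$'s part of the word, and $\overline P=P^1\otimes\dots\otimes P^N$. A law $Q$ is a *product* if $Q=\overline Q$. In that case $Q(\cdot\mid x)=\bigotimes_iQ^i(\cdot\mid x^i)$ is a product too.

We need three textbook facts [3]. First, $KL(P\|Q)$ is convex in $Q$, because $-\log$ is convex. The other two follow by splitting the logarithm. They are the chain rule,
$$
KL(P\|Q)=KL(P^\circ\|Q^\circ)+\mathbb E_{x\sim P^\circ}\,KL\big(P(\cdot\mid x)\,\|\,Q(\cdot\mid x)\big),\tag{1}
$$
and the fact that $\overline P$ is the product closest to $P$: for every product $Q$,
$$
KL(P\|Q)=KL(P\|\overline P)+\sum_iKL(P^i\|Q^i)\ \ge\ KL(P\|\overline P).\tag{2}
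$$

## 4 Policy Execution Under Adaptive Communication Loss

Let $\lambda_t=1$ if communication works at time $t$, and $\lambda_t=0$ if it fails. In imaginary play, Agent $i$ keeps a private copy $\hat x_{t,i}$ of the whole letter, with $\hat x_{-1,i}=*$. Step $t$ proceeds as follows.

- If $\lambda_t=1$, the team draws $x_t\sim K(x_{t-1},\cdot)$, and every agent sets $\hat x_{t,i}=x_t$.
- If $\lambda_t=0$, the agents independently draw $\hat x_{t,i}\sim K(\hat x_{t-1,i},\cdot)$. The true letter is given by $x_t^i=\hat x_{t,i}^{\,i}$.

This is Algorithm 2 of [4] in kernel notation. Indeed, since $\mathcal T$ is a product, an agent's real transition and the transitions that it simulates for its teammates together form one draw from $\mathcal T$. The agent then samples a joint action from $\pi$ and performs its own component. Algorithm 1 of [4] is the case in which every step after the first failure also fails. (Its pseudocode lists the teammate update twice. We follow the accompanying text and proofs, which update once per step.)

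A *record* of length $t$ is a sequence $\rho=\lambda_0x_0\ldots\lambda_{t-1}x_{t-1}$. A *channel* is any function $\alpha$ from records to $[0,1]$: after $\rho$, a fresh coin makes the next step fail with probability $\alpha(\rho)$. As in [4], the channel sees neither the private copies nor the new state $s_t$. It therefore does not matter whether $s_t$ is drawn before or after $\lambda_t$.

*Problem statement.* Given a channel, bound from below the probability $v^{loss}$ that the true path succeeds.

## 5 Measuring the Dependencies Between the Agents

Let $X_{<n}$ be the first $n$ letters under full communication, and let $\Gamma_n$ be their law. Their total correlation [7] is
$$
C_n=\sum_{i=1}^NH(X^i_{<n})-H(X_{<n})=KL(\Gamma_n\|\overline{\Gamma_n}),
$$
where $H$ denotes entropy. By the chain rule, $C_n$ is nondecreasing in $n$. The total correlation of $\pi$ is $C=\lim_nC_n\in[0,\infty]$.

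When the whole path $X$ has finite entropy, $C=\sum_iH(X^i)-H(X)$, as defined in [4]. In general, $C$ is the divergence of the path law from the product of its marginals, which is the second expression for it in [4]. We use the convention $0\cdot\infty=0$.

## 6 Performance Guarantees Under Communication Loss

*Three futures of a record.* Fix a horizon $n$, and consider records $\rho$ of positive probability and length $t\le n$. Conditionally on $\rho$, we define three laws for the remaining letters $x_t\ldots x_{n-1}$:

- $P_\rho$, if all remaining steps are forced to have communication;
- $Q_\rho$, if all remaining steps are forced to fail;
- $R_\rho$, if the remaining steps follow the channel.

The first lemma describes how $Q_\rho$ evolves.

**Lemma 6.1.** *If $\rho$ is empty or its last step had communication, then $Q_\rho=\overline{P_\rho}$. After a failed step, $Q_{\rho0x}=Q_\rho(\cdot\mid x)$. In particular, every $Q_\rho$ is a product.*

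*On the divergence between the futures.* The second lemma is the core of the proof. We state it for all records, including those in the middle of an outage, so that the induction can move one step at a time.

**Lemma 6.2.** *If $\alpha\le q$ everywhere, then every record $\rho$ satisfies*
$$
KL(P_\rho\|R_\rho)\le q\,KL(P_\rho\|Q_\rho).
$$

For the empty record $\varepsilon$, we have $P_\varepsilon=\Gamma_n$ and $Q_\varepsilon=\overline{\Gamma_n}$. Hence
$$
KL(P_\varepsilon\|R_\varepsilon)\le qC_n\le qC.\tag{3}
$$

*On the reach-avoid probability.* Inequality (3) yields the first term in the following guarantee.

**Theorem 6.3.** *Let $p,q\in[0,1]$. Suppose that $\alpha(\rho)\le q$ for all records, and that $\alpha(\rho)\le p$ for all records that contain no failure. Then*
$$
v^{loss}\ \ge\ \max\Big(v^{full}-\sqrt{1-e^{-qC}},\ \ v^{full}\,(1-p)^{l^{full}/v^{full}}\Big),
$$
*where the second term is read as $0$ if $v^{full}=0$.*

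The three theorems of [4] are the following special cases.

- **Theorem 7.4 (history-dependent permanent loss).** An arbitrary $\{0,1\}$-valued function $f$ of the joint history determines the first failure. Take $\alpha=1-f(x_0\ldots x_{t-1})$ until that failure and $\alpha=1$ afterwards, with $p=q=1$. The result is $v^{loss}\ge v^{full}-\sqrt{1-e^{-C}}$.
- **Theorem 7.5 (permanent loss at a geometric time).** Take $\alpha=p$ until the first failure and $\alpha=1$ afterwards. The result is the displayed bound with $q=1$.
- **Theorem 7.6 (independent dropouts).** Take $\alpha\equiv q$. The result is the displayed bound with $p=q$.

*An illustrative example.* The factor $q$ in (3) cannot be reduced. Suppose that two robots choose among $m\ge2$ valleys at time $0$, and that $\pi$ picks a uniformly random ordered pair of distinct valleys. Afterwards, each robot moves deterministically and ignores the other. Then $C=-\log(1-1/m)$. The channel $\alpha\equiv q$ multiplies the probability of each distinct pair by $1-q/m$, so $KL(P_\varepsilon\|R_\varepsilon)=-\log(1-q/m)$ for $n\ge1$. The ratio of this divergence to $C$ tends to $q$ as $m\to\infty$.

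## 7 Conclusions

The guarantees of [4] rest on one property of imaginary play: a successful exchange resets the team's fallback behavior to the best product approximation of the intended future. An induction on single time steps turns this property into one divergence bound. That bound covers permanent, intermittent, and adaptive communication loss.

# Supplementary Material

## A Proofs of the Technical Results

**Proof of Lemma 6.1.** At the start, and after a step with communication, all private copies equal the true letter. If every later step fails, the copies are $N$ independent runs with law $P_\rho$. Agent $i$'s true path is the $i$-th part of the $i$-th run, so $Q_\rho=\overline{P_\rho}$.

Given any record $\rho$, the next bit is independent of the private copies. Observing a failure is therefore the same as forcing one, and $Q_{\rho0x}=Q_\rho(\cdot\mid x)$. Conditioning on a letter preserves products, so every $Q_\rho$ is a product. ∎

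**Proof of Lemma 6.2.** We use backward induction on the length of $\rho$. At length $n$, both sides are zero.

For a shorter record, write $P,Q,R,\alpha$ for $P_\rho,Q_\rho,R_\rho,\alpha(\rho)$. If $q=0$, then $R=P$. We may thus assume that $q>0$ and $KL(P\|Q)<\infty$. All expectations below are over $x\sim P^\circ$. By (1),
$$
KL(P\|Q)=d+D,\qquad\text{where}\quad d=KL(P^\circ\|Q^\circ),\quad D=\mathbb E\,KL\big(P(\cdot\mid x)\,\|\,Q(\cdot\mid x)\big).
$$
Split $R=\alpha R^{\rm off}+(1-\alpha)R^{\rm on}$ according to the next bit, omitting a branch of weight zero. In either branch, the Markov property gives $P_{\rho\lambda x}=P(\cdot\mid x)$.

*If the step fails,* the next letter has law $Q^\circ$, and $Q_{\rho0x}=Q(\cdot\mid x)$ by Lemma 6.1. By (1) and the induction hypothesis,
$$
KL(P\|R^{\rm off})=d+\mathbb E\,KL(P_{\rho0x}\|R_{\rho0x})\le d+qD.
$$

*If the step has communication,* the next letter has law $P^\circ$. By Lemma 6.1, $Q_{\rho1x}=\overline{P(\cdot\mid x)}$ and $Q(\cdot\mid x)$ is a product. By (1), the induction hypothesis, and (2),
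$$
KL(P\|R^{\rm on})=\mathbb E\,KL(P_{\rho1x}\|R_{\rho1x})\le q\,\mathbb E\,KL\big(P(\cdot\mid x)\,\|\,\overline{P(\cdot\mid x)}\big)\le qD.
$$

Convexity and $\alpha\le q$ now give $KL(P\|R)\le\alpha d+qD\le q(d+D)$. ∎

**Proof of Theorem 6.3.** *First term.* Write $P=P_\varepsilon$ and $R=R_\varepsilon$. Let $u$ and $u'$ be the probabilities of success within the first $n$ letters under $P$ and $R$, respectively. We apply (3) and Jensen's inequality, then Cauchy–Schwarz on the success event and on its complement, and then Cauchy–Schwarz once more:
$$
\begin{aligned}
e^{-qC/2}&\le\exp\Big(\mathbb E_P\log\sqrt{R/P}\Big)\le\sum_w\sqrt{P(w)R(w)}\le\sqrt{uu'}+\sqrt{(1-u')(1-u)}\\
&\le\sqrt{(u+1-u')(u'+1-u)}=\sqrt{1-(u-u')^2}.
\end{aligned}
$$
Thus $u-u'\le\sqrt{1-e^{-qC}}$. Success always occurs at a finite time, so $u\to v^{full}$ and $u'\to v^{loss}$ as $n\to\infty$.

*Second term.* Assume that $v^{full}>0$ and $p<1$, since otherwise the term is zero. Let $\mu(w)$ be the probability that the path begins with the finite word $w$ under full communication. Let $W$ be the set of words with $\mu(w)>0$ that first succeed at their last letter. These words describe disjoint events, and $\sum_{w\in W}\mu(w)=v^{full}$.

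A word $w\in W$ cannot visit $\mathcal S_{\mathcal T}\cup\mathcal S_{\mathcal D}$ before its last letter. Hence $len=|w|$ on paths that begin with $w$, and $\sum_{w\in W}\mu(w)|w|\le l^{full}$.

Under the channel, the probability that the first $|w|$ steps all have communication and produce $w$ is at least $(1-p)^{|w|}\mu(w)$. Jensen's inequality for the decreasing convex function $z\mapsto(1-p)^z$ gives
$$
v^{loss}\ \ge\ v^{full}\sum_{w\in W}\frac{\mu(w)}{v^{full}}\,(1-p)^{|w|}\ \ge\ v^{full}\,(1-p)^{l^{full}/v^{full}}.\qquad∎
$$
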